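# On the fastest admissible growth of safeguards in augmented Lagrangian schemes

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the multiplier estimates of the augmented Lagrangian method are kept in a fixed box, its feasible limit points are KKT points under AL-regularity, and no weaker constraint qualification suffices. We determine how fast the radius $b(\rho)$ of the box may grow with the penalty parameter $\rho$ before this guarantee is lost, the estimates being arbitrary within the box. For polynomial or analytic constraints, the guarantee survives if and only if $b(\rho)=O(\rho^\beta)$ for every $\beta>1/4$. For constraints with locally Lipschitz gradients and Łojasiewicz exponent $\theta\in[1/2,1)$, the exact condition is $b(\rho)=o(\rho^{\min\{1/3,\,1/(4\theta)\}})$. For equality constraints with locally Lipschitz gradients it is $b(\rho)=o(\rho^{1/2})$, and for general $C^\infty$ constraints $b$ must be bounded. For radii proportional to $\rho^\beta$ with $1/4<\beta<1/2$, failure also occurs under the usual update rules. On a polynomial problem in two variables, with suitable initial parameters and warm-started gradient flow in the subproblems, an open set of starting points is attracted to a local maximizer that is not a KKT point.

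**Keywords:** Nonlinear optimization, Augmented Lagrangian methods, Elastic safeguards, Constraint qualifications, Łojasiewicz inequality.

**AMS subject classifications:** 90C30, 90C46, 65K05

## 1 Introduction

Consider the nonlinear program

$$
\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\ \ g(x)\leqslant 0, \tag{NLP}
$$

with $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ of class $C^1$.

Safeguarded augmented Lagrangian methods, such as Algencan [1, 7], draw their multiplier estimates from a bounded set. Andreani, Haeser, Mito, Ramos and Secchin [2] characterized the feasible limit points of this method, which they called AL-AKKT points. They also identified *AL-regularity* as the weakest constraint qualification (CQ) under which all such points satisfy the Karush-Kuhn-Tucker (KKT) conditions. Later work on bounded safeguards treats the dual sequences under error bound and Polyak-Łojasiewicz conditions [3, 11].

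A fixed safeguarding set may be too small to contain a Lagrange multiplier. The *elastic* safeguards of De Marchi, Hoheisel and Mehlitz [9] and of Birgin, De Marchi and Mehlitz [6] address this by enlarging the set when the penalty parameter $\rho$ is updated. Unbounded estimates already appear in [2, Theorem 5 and Example 5], which show that all local minimizers remain reachable with estimates of size $o(\rho)$, and that $O(\rho)$ is too much.

That result says that no good limit point is lost. We ask when bad limit points are gained. The usual analysis cannot answer this. Any growth of order $o(\rho)$ still produces approximate KKT points, and hence KKT points under the cone-continuity property [4], but that CQ is stronger than AL-regularity. Other weak CQs are more delicate: for example, the bound on the multipliers obtained in [6] under a quasinormality condition uses an additional hypothesis on the generated sequence [6, Assumption 3.11].

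We show that, for polynomial and analytic constraints, the theory of [2] extends up to the fourth root of $\rho$ and to no larger power. We are not aware of an earlier result that extends convergence under AL-regularity to unbounded safeguards.

### 1.1 Contributions of this article

Call a safeguard radius $b(\rho)$ *safe* for a class of constraints if every feasible AL-regular accumulation point of the method is a KKT point. As in [2], the estimates may be chosen arbitrarily within the safeguard. We characterize the safe radii for four classes (Theorem 4):

| Constraints | $b$ is safe if and only if |
|---|---|
| polynomial, or real analytic | $b(\rho)=O(\rho^\beta)$ for every $\beta>1/4$ |
| $C^{1,1}$, Łojasiewicz exponent $\theta\in[1/2,1)$ | $b(\rho)=o(\rho^{\min\{1/3,\,1/(4\theta)\}})$ |
| $C^\infty$ | $b$ is bounded |
| $C^{1,1}$, equalities only | $b(\rho)=o(\rho^{1/2})$ |

In addition:

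- for analytic constraints and safe $b$, we show that the feasible accumulation points are exactly the AL-AKKT points, without any CQ (Corollary 1);
- for $C^{1,1}$ constraints with an error bound, we obtain KKT points whenever $b(\rho)=o(\rho^{1/3})$, and this order is sharp (Corollary 2 and Example 3);
- for radii proportional to $\rho^\beta$ with $1/4<\beta<1/2$, we exhibit failure with projected multipliers, the usual penalty update and warm-started gradient flow, for suitable initial parameters (Theorem 3).

### 1.2 Notation

The Euclidean norm is $\|\cdot\|$, and $[\cdot]_+$ is the componentwise positive part. A map is $C^{1,1}$ if its derivative is locally Lipschitz. We write $c=(h,g)$, and $\nabla c(x)$ is the matrix whose columns are the constraint gradients. Multipliers are written $\nu=(\lambda,\mu)\in Y\doteq\mathbb R^m\times\mathbb R^p_+$, and $\Pi$ is the projection onto $Y$. Infeasibility is measured by

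$$
r(x)\doteq\|\Pi c(x)\|=\|(h(x),[g(x)]_+)\|,\qquad P(x)\doteq\tfrac12 r(x)^2,
$$

so that $\nabla P(x)=\nabla c(x)\,\Pi c(x)$.

## 2 The PHR algorithm with growing safeguards

The Powell-Hestenes-Rockafellar (PHR) augmented Lagrangian and its gradient are

$$
L_{\rho,\bar\nu}(x)\doteq f(x)+\frac\rho2\Big\|\Pi\Big(c(x)+\frac{\bar\nu}\rho\Big)\Big\|^2,\qquad
\nabla L_{\rho,\bar\nu}(x)=\nabla f(x)+\nabla c(x)\,\Pi(\bar\nu+\rho c(x)).
$$

Throughout, $b:(0,\infty)\to[0,\infty)$ is nondecreasing and

$$
\mathcal B(\rho)\doteq\{\nu\in Y:\|\nu\|_\infty\leqslant b(\rho)\}.
$$

---

**Algorithm 1** (Algencan with safeguard radius $b$)

**Input:** $\tau\in(0,1)$, $\gamma>1$, positive tolerances $\varepsilon_k\to0$, $\rho_1>0$ and $\bar\nu^1\in\mathcal B(\rho_1)$. For $k=1,2,\dots$:

**Step 1.** Find $x^k$ with $\|\nabla L_{\rho_k,\bar\nu^k}(x^k)\|_\infty\leqslant\varepsilon_k$.

**Step 2.** Let $V^k\doteq(h(x^k),\min\{-g(x^k),\bar\mu^k/\rho_k\})$. If $k=1$ or $\|V^k\|_\infty\leqslant\tau\|V^{k-1}\|_\infty$, keep $\rho_{k+1}=\rho_k$. Otherwise choose $\rho_{k+1}\geqslant\gamma\rho_k$.

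**Step 3.** Choose $\bar\nu^{k+1}=(\bar\lambda^{k+1},\bar\mu^{k+1})\in\mathcal B(\rho_{k+1})$.

---

For constant $b$ this is the method studied in [2]. By [2, Theorem 1], the AL-AKKT points are the feasible accumulation points of runs with some constant $b$.

### 2.1 AL-regularity and safe radii

For a feasible point $x^*$, let

$$
\begin{aligned}
K(x^*)&\doteq\{\nabla c(x^*)\nu:\ \nu\in Y,\ \mu_j=0\text{ if }g_j(x^*)<0\},\\
M(x^*)&\doteq\{w:\ \rho_k\nabla P(z^k)\to w\text{ for some }z^k\to x^*,\ \rho_k\to\infty\}.
\end{aligned}
$$

The KKT conditions read $-\nabla f(x^*)\in K(x^*)$. The inclusion $-\nabla f(x^*)\in M(x^*)$ says that $x^*$ is a limit of approximate stationary points of the external penalty functions $f+\rho_kP$. One always has $K(x^*)\subset M(x^*)$ [2, proof of Theorem 4]. The point $x^*$ is *AL-regular* if $M(x^*)\subset K(x^*)$ [2, Definition 3].

**Definition 1.** *The radius $b$ is* safe *for a class of constraints if, for all constraints in the class, all $C^1$ objectives and all runs of Algorithm 1, every feasible AL-regular accumulation point is a KKT point.*

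In these terms, [2, Corollary 3] states that bounded radii are safe for all $C^1$ constraints.

**Definition 2.** *The constraints have* Łojasiewicz exponent *$\theta\in[1/2,1)$ at a feasible point $x^*$ if there is $C>0$ such that*

$$
r(x)^{2\theta}\leqslant C\|\nabla P(x)\|\quad\text{for all $x$ near $x^*$.} \tag{1}
$$

We do not require $\theta$ to be minimal, and (1) persists when $\theta$ is increased.

**Remark 1.** Analytic constraints satisfy (1) for some $\theta<1$. Indeed, at each $x$ near $x^*$, the value and gradient of $P$ agree with those of one of the finitely many analytic functions

$$
P_I=\tfrac12\|h\|^2+\tfrac12\sum_{j\in I}g_j^2,\qquad I\subset\{j:g_j(x^*)=0\}.
$$

Each $P_I$ vanishes at $x^*$, so it satisfies $P_I^{\theta_I}\leqslant C\|\nabla P_I\|$ near $x^*$ for some $\theta_I<1$ [12].

**Remark 2.** Inequality (1) with $\theta=1/2$ implies AL-regularity. If $\rho_k\nabla P(z^k)\to w$, then $\rho_k\Pi c(z^k)$ is bounded, and any of its cluster points represents $w$ as an element of $K(x^*)$.

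### 2.2 The sequences generated by the method

If $\{\rho_k\}$ is bounded, then $V^k\to0$ and $\{\bar\nu^k\}$ is bounded, so every accumulation point is KKT [2, Remark 4]. Otherwise, for every accumulation point $x^*$ there is a subsequence along which

$$
x^k\to x^*,\qquad\rho_k\to\infty,\qquad\bar\nu^k\in\mathcal B(\rho_k),\qquad\nabla L_{\rho_k,\bar\nu^k}(x^k)\to0. \tag{2}
$$

The following converse uses the repetition argument of [2, Theorem 1].

**Lemma 1.** *If some sequences satisfy (2) and $V^k\neq0$ for all $k$, then a run of Algorithm 1 converges to $x^*$.*

*Proof.* Pass to a subsequence with $\rho_{k+1}\geqslant\gamma\rho_k$, and use its triples $(x^k,\rho_k,\bar\nu^k)$ in order. Whenever Step 2 keeps the penalty parameter, use the current triple once more. Since $V^k\neq0$ and $\tau<1$, the repeated triple fails the test, and we may move to the next one. As the tolerance of iteration $i$, take its residual plus $1/i$. □

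## 3 Growth rates that preserve the limit points

### 3.1 Removing the shift

The next lemma trades the multiplier estimate for a small displacement of the primal point. Its proof follows the perturbation idea of Brøndsted and Rockafellar [8] and Ekeland [10]. The error is governed by $\|\bar\nu\|^2\|\nu\|/\rho$, and this product is the source of the exponents $1/3$ and $1/4$.

**Lemma 2.** *Let $x\in\mathbb R^n$, $\rho>0$, $\bar\nu\in Y$, and set*

$$
\nu\doteq\Pi(\bar\nu+\rho c(x)),\qquad E\doteq\|\bar\nu\|\sqrt{(1+\|\nu\|)/\rho}.
$$

*Suppose that $\nabla c$ is $\ell$-Lipschitz on the closed ball with center $x$ and radius $\|\bar\nu\|/\sqrt\rho$. Then this ball contains a point $z$ such that*

$$
\|\rho\nabla P(z)-\nabla c(x)\nu\|\leqslant(1+\ell)E \tag{3}
$$

*and*

$$
\|\nu\|\leqslant\|\bar\nu\|+\rho\,r(z). \tag{4}
$$

*Proof.* For $w\in\mathbb R^{m+p}$ define

$$
G(w)\doteq\frac\rho2\|\Pi w\|^2-\nu^Tw+\frac{\|\nu\|^2}{2\rho}
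=\frac{\|\rho\Pi w-\nu\|^2}{2\rho}+\nu^T(\Pi w-w).
$$

Both terms on the right are nonnegative, because $\nu\in Y$. The gradient $\nabla G(w)=\rho\Pi w-\nu$ is $\rho$-Lipschitz. Both $G$ and $\nabla G$ vanish at $c(x)+\bar\nu/\rho$, and therefore $G(c(x))\leqslant\|\bar\nu\|^2/(2\rho)$.

Put $\kappa\doteq1+\|\nu\|$, and let $z$ minimize the coercive function $G(c(\cdot))+\frac\kappa2\|\cdot-x\|^2$ over $\mathbb R^n$. Comparing its values at $z$ and $x$ gives

$$
\frac{\|\rho\Pi c(z)-\nu\|^2}{2\rho}+\frac\kappa2\|z-x\|^2\leqslant\frac{\|\bar\nu\|^2}{2\rho}.
$$

This proves (4) and shows that $\|z-x\|\leqslant\|\bar\nu\|/\sqrt{\rho\kappa}$. In particular, $z$ lies in the ball. The stationarity of $z$ reads

$$
\nabla c(z)(\rho\Pi c(z)-\nu)+\kappa(z-x)=0.
$$

Hence

$$
\rho\nabla P(z)-\nabla c(x)\nu=(\nabla c(z)-\nabla c(x))\nu-\kappa(z-x),
$$

and the right-hand side has norm at most $(1+\ell)\kappa\|z-x\|\leqslant(1+\ell)E$. □

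### 3.2 Constraints with a Łojasiewicz inequality

Set

$$
\beta(\theta)\doteq\min\Big\{\frac13,\frac1{4\theta}\Big\}.
$$

Hypothesis (b) below is the generalized Łojasiewicz inequality, which Andreani, Martínez and Svaiter [5] used to study the method with bounded safeguards.

**Theorem 1.** *Let $c$ be $C^{1,1}$ and let $x^*$ be a feasible accumulation point of Algorithm 1. Assume one of the following:*

*(a) inequality (1) holds at $x^*$, and $b(\rho)=o(\rho^{\beta(\theta)})$;*

*(b) $P(x)\leqslant\varphi(x)\|\nabla P(x)\|$ near $x^*$, where $\varphi(x)\to0$ as $x\to x^*$, and $b(\rho)=O(\rho^{1/4})$.*

*Then $-\nabla f(x^*)\in M(x^*)$. In particular, $x^*$ is KKT if it is AL-regular.*

*Proof.* If $\{\rho_k\}$ is bounded, then $-\nabla f(x^*)\in K(x^*)\subset M(x^*)$. So assume (2), and write $B_k\doteq\|\bar\nu^k\|$. In both cases $B_k=o(\rho_k^{1/3})$. Lemma 2 therefore applies for large $k$ with a common $\ell$. It yields $\nu^k$, $E_k$ and points $z^k\to x^*$.

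By (2), $\nabla c(x^k)\nu^k\to-\nabla f(x^*)$. In view of (3), it suffices to prove that $E_k\to0$. From (3) and (4),

$$
\rho_k\|\nabla P(z^k)\|=O(1+E_k),\qquad
E_k^2\leqslant\frac{B_k^2(1+B_k)}{\rho_k}+B_k^2\,r(z^k). \tag{5}
$$

The fraction in (5) tends to zero. In case (a), we apply (1) at $z^k$ and use $1/(2\theta)\leqslant1$ to get

$$
B_k^2\,r(z^k)=O\big(B_k^2\rho_k^{-1/(2\theta)}\big)(1+E_k)^{1/(2\theta)}=o(1)(1+E_k).
$$

In case (b), we have $\rho_kr(z^k)^2=o(1)(1+E_k)$, so

$$
B_k^2\,r(z^k)=o\big(B_k^2\rho_k^{-1/2}\big)(1+E_k)^{1/2}=o(1)(1+E_k).
$$

In either case $E_k^2\leqslant o(1)(1+E_k)$, which forces $E_k\to0$. □

**Corollary 1.** *Let the constraints be analytic, and let $b(\rho)=O(\rho^\beta)$ for every $\beta>1/4$. Then the feasible accumulation points of Algorithm 1, taken over all runs, are exactly the AL-AKKT points.*

*Proof.* Since $\beta(\theta)>1/4$ for $\theta<1$, Remark 1 and Theorem 1 show that every feasible accumulation point satisfies $-\nabla f(x^*)\in M(x^*)$.

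Conversely, let a feasible $x^*$ satisfy this inclusion, with sequences $z^k$ and $\rho_k$. If $\nabla f(x^*)=0$, take the constant run with zero estimates. Otherwise $z^k$ is infeasible for large $k$, and Lemma 1 applies with $\bar\nu^k=0$.

Thus the set of feasible accumulation points is the same for all radii in the statement, and these include the constant ones. □

The proof also identifies this set with the feasible limit points of the external penalty method. For constant $b$, that comparison was raised in [2, Section 3.2].

For $C^{1,1}$ constraints, Andreani, Haeser, Prado and Secchin [3] proved that (1) with $\theta=1/2$ is equivalent to the *error bound*: the distance from $x$ to the feasible set is $O(r(x))$ near $x^*$. They also proved it equivalent to relaxed quasinormality. Combining this with Remark 2 and Theorem 1 gives the following.

**Corollary 2.** *Let $c$ be $C^{1,1}$ and $b(\rho)=o(\rho^{1/3})$. Then every feasible accumulation point of Algorithm 1 at which the error bound holds is a KKT point.*

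### 3.3 Equality constraints

Without inequalities, AL-regularity itself forces an error bound, and faster growth is allowed.

**Theorem 2.** *If $b(\rho)=o(\rho^{1/2})$, then $b$ is safe for $C^{1,1}$ equality constraints.*

*Proof.* We may assume that (2) holds and that $x^*=0$ is feasible and AL-regular. Let $A\doteq\nabla h(0)^T$ and $S\doteq K(0)=(\ker A)^\perp$.

We first construct a feasible graph over $\ker A$. Write $\nabla P(x)=A^TAx+\psi(x)$, where

$$
\psi(x)=(\nabla h(x)-A^T)h(x)+A^T(h(x)-Ax).
$$

The Lipschitz constant of $\psi$ on the ball of radius $\eta$ is $O(\eta)$, and $A^TA$ is invertible on $S$. The contraction principle gives a Lipschitz map $\xi$, defined near $0$ in $\ker A$, such that

$$
\xi(0)=0,\qquad\xi(z)-z\in S,\qquad\nabla P(\xi(z))\in\ker A.
$$

Suppose that $\nabla P(\xi(z))\neq0$ along a sequence $z\to0$. Normalizing these gradients produces a unit vector in $M(0)\cap\ker A$, which contradicts $M(0)\subset S$. Hence $\nabla P(\xi(z))=0$ for small $z$. As $\xi$ is Lipschitz, $P\circ\xi$ has zero derivative near $0$, so $h(\xi(z))=0$ there.

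Next we estimate $\lambda^k\doteq\bar\lambda^k+\rho_kh(x^k)$. Let $z^k$ be the projection of $x^k$ onto $\ker A$, and put $\hat x^k\doteq\xi(z^k)$ and $\delta_k\doteq\|x^k-\hat x^k\|$. We have $x^k-\hat x^k\in S$ and $h(x^k)=A(x^k-\hat x^k)+o(\delta_k)$, so $\delta_k=O(\|h(x^k)\|)$. Since $\nabla h(x^k)\lambda^k$ is bounded, Taylor's formula at $x^k$ gives

$$
(\lambda^k)^Th(x^k)=O(\delta_k+\|\lambda^k\|\delta_k^2).
$$

It follows that $\rho_k\|h(x^k)\|\leqslant\|\bar\lambda^k\|+O(1)+o(\|\lambda^k\|)$. Thus $\|\lambda^k\|$ and $\rho_k\delta_k$ are both $O(1+\|\bar\lambda^k\|)$, and

$$
\|\lambda^k\|\delta_k=O\big((1+\|\bar\lambda^k\|)^2/\rho_k\big)\to0.
$$

Finally, fix $d\in\ker A$, and let $d^k$ be a cluster point of $(\xi(z^k+sd)-\xi(z^k))/s$ as $s\downarrow0$. The vectors $d^k$ are bounded, and they satisfy $d^k-d\in S$ and $\nabla h(\hat x^k)^Td^k=0$. Hence $A(d^k-d)\to0$, so $d^k\to d$. By (2),

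$$
\nabla f(x^k)^Td^k=o(1)-(\lambda^k)^T\big(\nabla h(x^k)-\nabla h(\hat x^k)\big)^Td^k=o(1)+O(\|\lambda^k\|\delta_k)\to0.
$$

Therefore $\nabla f(0)$ is orthogonal to $\ker A$, which is the KKT condition. □

## 4 Growth rates that create new limit points

### 4.1 A family of AL-regular constraints

Let $u,e:\mathbb R\to\mathbb R$ be $C^2$ functions such that

$$
u(0)=e(0)=0,\qquad u(t)>0\ \text{ for }t\neq0,\qquad u'(t)=O\big(|t|\,e(t)^2\big)\ \text{ as }t\to0. \tag{6}
$$

In the variables $x=(t,y)\in\mathbb R^2$, with $u=u(t)$ and $e=e(t)$, consider

$$
\begin{aligned}
g_1&\doteq7u^2-2y^2\leqslant0,\\
g_2&\doteq2u\big(y+4u+e^2(y-u)\big)\leqslant0,\\
g_3&\doteq y-2u\leqslant0.
\end{aligned} \tag{7}
$$

Their gradients are

$$
\begin{aligned}
\nabla g_1&=(14uu',\ -4y),\\
\nabla g_2&=\big(2u'(y+8u)+2e^2u'(y-2u)+4ee'u(y-u),\ \ 2u(1+e^2)\big),\\
\nabla g_3&=(-2u',\ 1).
\end{aligned} \tag{8}
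$$

In particular, $K(0)=\{0\}\times\mathbb R_+$. Wherever $g_1,g_2>0>g_3$, direct expansion gives

$$
\partial_yP=8(y-u)^2(y+2u)+4e^2u^2\big(2y+3u+e^2(y-u)\big). \tag{9}
$$

The coefficients in (7) were chosen to produce the double root $y=u$. Along that curve, the penalty terms of $g_1$ and $g_2$ almost cancel in $\partial_yP$, but the sum is never negative. An estimate of order $1/u$ for the multiplier of $g_1$ will be enough to reverse its sign.

**Lemma 3.** *Assume (6).*

*(a) Every feasible point of (7) has $y\leqslant0$ and is AL-regular.*

*(b) If moreover $e^2u^3=u^{4\theta}$ for some $\theta\in(3/4,1)$, then (1) holds with this $\theta$ at every feasible point.*

*Proof.* Let $(t,y)$ be feasible with $t\neq0$. Then $g_2\leqslant0$ gives $y<u$, and $g_1\leqslant0$ gives $|y|>u$. So $y<0$, all three derivatives $\partial_yg_j$ are positive, and $r=O(\partial_yP)$ nearby. If $t=0$, then $g_3\leqslant0$ gives $y\leqslant0$, and the points $(0,y)$ with $y<0$ are interior to the feasible set. Thus (1) holds with exponent $1/2$ at every feasible point other than the origin. By Remark 2, only the origin remains to be examined.

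Near the origin we have $e^2\leqslant1/3$, $u'=O(|t|)$ and $u=O(t^2)$. We claim that

$$
\partial_yP\geqslant0\qquad\text{and}\qquad|\partial_tP|\leqslant C|t|\,\partial_yP \tag{10}
$$

there. This gives $M(0)\subset\{0\}\times\mathbb R_+=K(0)$, which proves (a). We verify (10) and (b) together, in four cases.

*Case 1: $y\leqslant-4u$.* The point is feasible, so $r=0$ and $\nabla P=0$.

*Case 2: $y\geqslant3u$.* Here $g_1\leqslant0$, $0\leqslant g_2=O(uy)$ and $y/3\leqslant g_3\leqslant y$. Hence $\partial_yP\geqslant y/3$ and $\partial_tP=O(|t|y)$. Also $r=O(y)=O(\partial_yP)$.

In the two remaining cases $-4u<y<3u$. Then $g_1,g_2=O(u^2)$, and (6) and (8) give

$$
|\partial_tg_1|+|\partial_tg_2|=O\big(|t|e^2u+|e|\,u\,|y-u|\big)=O(|t|u). \tag{11}
$$

Moreover, $g_1>0$ implies $|y|<2u$, and hence $g_2\geqslant2u^2$ and $g_3<0$. In particular, $[g_1]_+\leqslant4[g_2]_+$.

*Case 3: $y\leqslant0$ or $g_1\leqslant0$.* The term $-4y[g_1]_+$ is nonnegative, so

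$$
\partial_yP\geqslant2u[g_2]_++[g_3]_+.
$$

By (11), $\partial_tP=O(|t|)(u[g_2]_++[g_3]_+)$, which gives (10). Since $[g_2]_+^{3/2}=O(u[g_2]_+)$, we also have $r^{3/2}=O(\partial_yP)$.

*Case 4: $y>0$ and $g_1>0$.* From (9) and (11),

$$
\partial_yP\geqslant16u(y-u)^2+8e^2u^3,\qquad
\partial_tP=O\big(|t|e^2u^3+|e|\,u^3|y-u|\big).
$$

Now (10) follows from $2|e|u^2|y-u|\leqslant u(y-u)^2+e^2u^3$ and $u=O(|t|)$. Under the hypothesis of (b),

$$
r^{2\theta}=O(u^{4\theta})=O(e^2u^3)=O(\partial_yP).
$$

Since $2\theta>3/2$, the four cases together give (1). □

### 4.2 Examples at the critical rates

Let $f(t,y)=\sigma y$ with $\sigma>0$. Then the origin is not a KKT point for the constraints (7). Take $t_k\downarrow0$ and $\rho_k\to\infty$, write $u_k=u(t_k)$ and $e_k=e(t_k)$, and set

$$
x^k\doteq(t_k,u_k),\qquad q_k\doteq\rho_ke_k^2u_k^3,\qquad
\bar\mu^k\doteq\Big(\frac{\sigma+20q_k}{4u_k},\,0,\,0\Big). \tag{12}
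$$

At $x^k$ we have $g=(5u_k^2,10u_k^2,-u_k)$, so $V^k\neq0$. By (8),

$$
\nabla L_{\rho_k,\bar\mu^k}(x^k)=\Big(\big[(250-20e_k^2)\rho_ku_k^3+\tfrac72(\sigma+20q_k)\big]u'(t_k),\ \ 0\Big).
$$

By (6), this tends to zero if $\{q_k\}$ is bounded. If also $\bar\mu_1^k\leqslant b(\rho_k)$, Lemma 1 gives a run that converges to the origin. The first two examples arrange these two conditions.

**Example 1** (the exponent $1/(4\theta)$). Let $\theta\in(3/4,1)$, and suppose that $b(\rho_k)\geqslant b_0\rho_k^{1/(4\theta)}$ for some $b_0>0$ and some increasing sequence $\rho_k\to\infty$. Take an even integer $N$ so large that $j\doteq N(4\theta-3)/2>2$ and $4N(1-\theta)\geqslant2$. Set

$$
u(t)=t^N,\qquad e(t)=|t|^j.
$$

Then (6) holds because $2j\leqslant N-2$. Also $e^2u^3=u^{4\theta}$, so the constraints have Łojasiewicz exponent $\theta$ by Lemma 3. If $\theta$ is rational, we choose $N$ so that $j$ is an integer, and the constraints are then polynomial.

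Choose $a>0$ with $6a^{4\theta-1}\leqslant b_0$, put $\sigma=4a^{4\theta}$, and define $t_k>0$ by $u_k=a\rho_k^{-1/(4\theta)}$. In (12) we get

$$
q_k=a^{4\theta},\qquad\bar\mu_1^k=6a^{4\theta-1}\rho_k^{1/(4\theta)}\leqslant b(\rho_k).
$$

So a run converges to the origin, which is AL-regular and not KKT.

**Example 2** (no growth for $C^\infty$ constraints). Let $\sigma=1$, $e(0)=0$ and

$$
e(t)=\exp(-1/t^2)\sin(1/t)\quad(t\neq0),\qquad u(t)=\int_0^ts\,e(s)^2\,ds.
$$

These functions are $C^\infty$ and satisfy (6). At $t_k=1/(k\pi)$ we have $q_k=0$, whatever $\rho_k$ is. If $b$ is unbounded, choose $\rho_k\to\infty$ with $b(\rho_k)\geqslant1/(4u_k)$. Again a run converges to the origin. This single problem rules out every unbounded radius.

The other two critical rates come from simpler constraints.

**Example 3** (the exponent $1/3$). Suppose that $b(\rho_k)\geqslant2a^2\rho_k^{1/3}$ for some $a>0$ and $\rho_k\to\infty$. Consider, in $\mathbb R$,

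$$
\text{minimize }2a^3x\quad\text{subject to}\quad-x^2\leqslant0.
$$

Here $P\equiv0$, so AL-regularity, the error bound and (1) with $\theta=1/2$ hold everywhere. The origin is not KKT. For $x^k=a\rho_k^{-1/3}$ and $\bar\mu^k=2a^2\rho_k^{1/3}$, we have $V^k\neq0$ and

$$
\nabla L_{\rho_k,\bar\mu^k}(x^k)=2a^3-2x^k\big(\bar\mu^k-\rho_k(x^k)^2\big)=0.
$$

By Lemma 1, a run converges to the origin.

**Example 4** (the exponent $1/2$). Suppose that $b(\rho_k)\geqslant a\rho_k^{1/2}$ for some $a>0$ and $\rho_k\to\infty$. Consider the following variant of [2, Example 6]:

$$
\text{minimize }a^2x_2\quad\text{subject to}\quad x_1=0,\quad x_1x_2=0.
$$

Since $\nabla P(x)=x_1(1+x_2^2,\,x_1x_2)$, we have $M(0)\subset\mathbb R\times\{0\}=K(0)$. So the origin is AL-regular and not KKT. Take

$$
x^k=(a\rho_k^{-1/2},0),\qquad\bar\lambda^k=-a\rho_k^{1/2}(1,1).
$$

Then $\bar\lambda^k+\rho_kh(x^k)=(0,-a\rho_k^{1/2})$, so $\nabla L_{\rho_k,\bar\lambda^k}(x^k)=0$. As $V^k\neq0$, Lemma 1 applies.

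### 4.3 Failure under the usual update rules

The examples above use the freedom left in Steps 1 to 3. We now remove that freedom by imposing the following rules:

- **R1.** $x^k$ is the limit of the gradient flow $\dot x=-\nabla L_{\rho_k,\bar\nu^k}(x)$ started at $x^{k-1}$, where $x^0$ is a given starting point.
- **R2.** When the test in Step 2 fails, $\rho_{k+1}=\gamma\rho_k$.
- **R3.** $\bar\nu^{k+1}$ is the projection of $\Pi(\bar\nu^k+\rho_kc(x^k))$ onto $\mathcal B(\rho_{k+1})$.

**Theorem 3.** *Let $1/4<\beta<1/2$, and take an even integer $N\geqslant4$ with*

$$
\frac N{4N-2}<\beta<\frac{2N-2}{4N-2}. \tag{13}
$$

*Consider the polynomial problem of minimizing the coercive function $f(t,y)=y+y^2-t^2+t^4$ subject to (7), with $u=t^N$ and $e=t^{N/2-1}$. Every feasible point is AL-regular, and the origin is a strict local maximizer that is not a KKT point.*

*Let $b(\rho)=b_0\rho^\beta$, where $b_0>0$, and fix any $\tau\in(0,1)$ and $\gamma>1$. For every sufficiently large $\rho_1$, and with $\bar\mu^1=(b(\rho_1),b(\rho_1),0)$:*

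*(a) under R1–R3, Algorithm 1 converges to the origin for every $x^0$ in a nonempty open set;*

*(b) under R2–R3, there is a run converging to the origin in which every $x^k$ is an exact local minimizer of its subproblem.*

*Proof.* Condition (6) holds, so Lemma 3 gives AL-regularity. Feasible points have $y\leqslant0$, so $f<0$ at all feasible points near the origin other than the origin itself. Also $-\nabla f(0)=(0,-1)\notin K(0)$.

Write $B\doteq b(\rho)$ and $\Phi\doteq L_{\rho,(B,B,0)}$, and consider the compact region

$$
R(\rho)\doteq\Big\{(t,y):\ t>0,\ \ \frac1{200N}\leqslant\rho t^{4N-2}\leqslant\gamma,\ \ u\leqslant y\leqslant\tfrac32u\Big\}.
$$

All limits below are for $\rho\to\infty$ and are uniform on $R(\rho)$. The region shrinks to the origin, and $u$ has the exact order $\rho^{-N/(4N-2)}$ on it. By (13),

$$
Bu\to\infty,\qquad\rho u^2/B\to\infty. \tag{14}
$$

On $R(\rho)$ we also have

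$$
\tfrac52u^2\leqslant g_1\leqslant5u^2,\qquad10u^2\leqslant g_2\leqslant(11+e^2)u^2,\qquad g_3<0. \tag{15}
$$

Hence $\Phi$ is a polynomial on a neighborhood of $R(\rho)$, and

$$
\nabla\Phi=\nabla f+(B+\rho g_1)\nabla g_1+(B+\rho g_2)\nabla g_2.
$$

We establish three facts for large $\rho$.

*(i) Every stationary point of $\Phi$ in $R(\rho)$ lies in $R(\gamma\rho)$.* By (8), $\partial_tg_1=14uu'$ and $\partial_tg_2=(2y/u+16+o(1))uu'$. Together with (14) and (15), this gives

$$
\partial_t\Phi=t\big(-2+4t^2+ND\,\rho t^{4N-2}\big),\qquad215-o(1)\leqslant D\leqslant279+o(1), \tag{16}
$$

where $D$ depends on $t$, $y$ and $\rho$. We may assume $200\leqslant D\leqslant300$. At a stationary point, (16) gives $\rho t^{4N-2}\leqslant1$, which proves (i).

*(ii) The field $-\nabla\Phi$ points strictly into $R(\rho)$ on each of its four sides.* By (16), $\partial_t\Phi<0$ on the side $\rho t^{4N-2}=1/(200N)$, and $\partial_t\Phi>0$ on the side $\rho t^{4N-2}=\gamma$. For the other two sides, note that

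$$
\partial_y\Phi=1+2y+\rho\,\partial_yP+B\big(2u(1+e^2)-4y\big).
$$

On $y=u$, equation (9) gives $\rho\,\partial_yP=20\rho t^{4N-2}\leqslant20\gamma$, so

$$
\partial_y\Phi\leqslant2+20\gamma-2(1-e^2)Bu\to-\infty.
$$

On $y=\frac32u$, it gives $\partial_yP\geqslant7u^3$, so

$$
\partial_y\Phi\geqslant Bu\,(7\rho u^2/B-4)\to+\infty.
$$

The inward normals on these two sides are $(-u',1)$ and $(\frac32u',-1)$. Since $u'\,\partial_t\Phi\to0$ by (16), this proves (ii).

*(iii) For $x\in R(\rho)$ and $\rho'\in\{\rho,\gamma\rho\}$, the projection of $[(B,B,0)+\rho g(x)]_+$ onto $\mathcal B(\rho')$ is $(b(\rho'),b(\rho'),0)$.* By (14) and (15), the first two components exceed $\gamma^\beta B=b(\gamma\rho)$, and the third is zero.

Now take $\rho_1$ so large that (i)–(iii) hold for all $\rho\geqslant\rho_1$, and take $x^0$ in the interior of $R(\rho_1)$. Suppose that

$$
x^{k-1}\in R(\rho_k)\qquad\text{and}\qquad\bar\mu^k=(b(\rho_k),b(\rho_k),0).
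$$

By (ii), the flow in R1 stays in $R(\rho_k)$. A gradient trajectory of an analytic function that stays in a compact set converges to a stationary point [13]. So $x^k$ is well defined, stationary and contained in $R(\rho_k)$. By (i) and (iii), the same hypotheses then hold for $k+1$.

If $\{\rho_k\}$ were eventually constant, Step 2 would give $V^k\to0$. This is impossible, because $\|V^k\|_\infty\geqslant g_2(x^k)$, and $g_2$ has a positive minimum on each $R(\rho)$. Hence $\rho_k\to\infty$ and $x^k\to0$, which proves (a).

For (b), let $x^k$ minimize $\Phi$ over $R(\rho_k)$. By (ii), it is an interior point, and hence a local minimizer of the subproblem. Fact (iii) and the preceding paragraph apply without change. □

With a bounded safeguard, no run on this problem can accumulate at the origin [2, Corollary 3]. By Theorem 1, the same is true for $b(\rho)=b_0\rho^{1/4}$.

## 5 Tightest growth conditions for convergence to KKT points

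**Theorem 4.** *Let $b$ be nondecreasing.*

*(a) It is safe for polynomial constraints if and only if $b(\rho)=O(\rho^\beta)$ for every $\beta>1/4$. The same holds for analytic constraints.*

*(b) For $\theta\in[1/2,1)$, it is safe for the $C^{1,1}$ constraints that satisfy (1) at every feasible point if and only if $b(\rho)=o(\rho^{\beta(\theta)})$.*

*(c) It is safe for $C^\infty$ constraints if and only if it is bounded.*

*(d) It is safe for $C^{1,1}$ equality constraints if and only if $b(\rho)=o(\rho^{1/2})$.*

*Proof.* Sufficiency in (a) and (b) follows from Theorem 1 and Remark 1. In (c) it is [2, Corollary 3], and in (d) it is Theorem 2.

For necessity in (a), suppose that $b(\rho)$ is not $O(\rho^\beta)$ for some $\beta>1/4$. Choose a rational $\theta\in(3/4,1)$ with $1/(4\theta)\leqslant\beta$, and use Example 1 with polynomial constraints. In (b), use Example 1 if $\theta>3/4$ and Example 3 if $\theta\leqslant3/4$. In (c) and (d), use Examples 2 and 4, respectively. □

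## 6 Conclusions

Estimates of size $o(\rho)$ keep every local minimizer reachable [2], but excluding new limit points requires much slower growth. For analytic constraints, radii of order $\rho^{1/4}$ leave the set of feasible limit points unchanged. Any larger power allows convergence to a non-KKT point of a planar polynomial problem that is AL-regular at every feasible point.

This suggests a rule for elastic safeguards: when $\rho$ is multiplied by $\gamma$, multiply the radius by $\gamma^{1/4}$. If $\rho_k\to\infty$, the box then eventually contains any given multiplier, and on analytic problems nothing is lost in the quality of the feasible limit points.

Theorem 3 shows that the exponent $1/4$ is also critical under the usual update rules. Our proofs of necessity in parts (b)–(d) of Theorem 4 use the free choices allowed in Algorithm 1. We have not determined whether those conditions remain necessary under R2 and R3.
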